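# Leveraging a Third Symbol: The Requisite Size of Information-Ratchet Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single information ratchet generally wastes part of its tape's free energy, and chaining ratchets into a swarm has been proposed as the remedy. We ask how many are needed, for finite-state, discrete-time, detailed-balanced ratchets that read one symbol at a time. The answer depends sharply on the alphabet. On any stationary binary tape with free energy $F$ per symbol, $N$ ratchets lose at least $F^2/(7N+2)$, in units of $k_BT$, however large their memories. On a tape of independent, identically distributed symbols with $k\ge3$ letters, memoryless ratchets can make the loss doubly exponentially small in $N$. Among memoryless swarms the optimal loss is $\exp[-\Theta(\lambda^N)]$ if the input omits a letter, and $\exp[-\Theta(\lambda^{N/2})]$ for almost every other input distribution. Here $\lambda$ is the golden ratio for $k=3$, the tribonacci constant for $k=4$, and so on. For $k=3$, a finite memoryless swarm loses nothing precisely when the letter probabilities are proportional to the squares of a Markov triple. Finally, one ratchet with memory extends doubly exponential convergence to every stationary input that omits one of its $k\ge3$ letters.

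## I. Introduction

Since Carnot, the standard route to reversibility has been to take many small steps. Nulton *et al.* quantified its price: $N$ optimally spaced equilibrations dissipate an amount proportional to $1/N$ [1]. The same law governs recent optimizations of finite relaxation protocols [2].

Information ratchets turn this sequence in time into a sequence in space. A ratchet moves along a tape and converts heat into work by randomizing the symbols [3]. Its yield is limited by the information-processing Second Law (IPSL) [4]. Boyd, Mandal, and Crutchfield showed that a finite ratchet can fall well short of this limit. A constant binary tape, for instance, yields only $k_BT/e$ per symbol out of an available $k_BT\ln2$ [5]. They proposed closing the gap with a growing *swarm* of ratchets, each reading its predecessor's output.

Chains of identical demons have since been analyzed [6]. Closest to our work, Merhav proved that cascades approach the full free energy of a tape when their members may grip long blocks of cells and the number of stages is unrestricted [7]. His construction is quasistatic.

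We ask what determines the size that a swarm must have. Can its members make up for small numbers with large memories? Does it matter how many states a tape cell has?

The quasistatic picture suggests that the alphabet only changes the coefficient of $1/N$. We find that it changes the law. Coming within $\delta$ of the free energy of a biased, uncorrelated binary tape takes on the order of $1/\delta$ ratchets, with or without memory. With three or more letters, $O(\ln\ln(1/\delta))$ memoryless ratchets suffice.

Section II states the results. Section III develops the thermodynamics of swarms and introduces a family of dissipationless ratchets. Section IV assembles the swarms, and the two appendices prove the converse bounds.

## II. Synopsis: Swarm Size and Alphabet Size

We use the model of Ref. [5], with $k_BT=1$ and entropies in nats. The alphabet $\mathcal Y$ has $k$ letters. A *ratchet* consists of a finite state set $\mathcal X$ and a stochastic matrix $M$ on the joint states $z=(x,y)\in\mathcal X\times\mathcal Y$. It obeys detailed balance with respect to positive weights $G=e^{-E}$:

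$$G(z)M(z,z')=G(z')M(z',z).$$

The ratchet is *memoryless* if $|\mathcal X|=1$. On reading $y$ in state $x$, it makes one transition to $z'=(x',y')$, writes $y'$, and carries $x'$ to the next cell. The heat absorbed is $E(z')-E(z)$, and its long-run mean is the work produced.

A *swarm* is $N$ ratchets in series, initialized independently of a stationary input process with entropy rate $h_\mu$. Let $W$ be the upper limit of its time-averaged expected work per symbol. The IPSL gives $W\le F$, where

$$F=\ln k-h_\mu$$

is the tape's free energy. We call $\Delta=F-W$ the swarm's *loss*.

Write $\Delta_N$ for the infimum of the loss over all swarms of $N$ finite ratchets, with no bound on their memories. For an independent, identically distributed (IID) input with distribution $p$, write $\Delta^0_N(p)$ for the infimum over memoryless swarms. A swarm may be designed for its input.

> **Theorem 1.** For $k=2$ and every stationary input,
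> $$\Delta_N\ge \frac{F^2}{7N+2}.$$
> For IID binary inputs, $\Delta_N\le\Delta_N^0(p)\le \pi^2/(4N)$.

The upper bound is the familiar quasistatic estimate. The lower bound says that neither memory nor input correlations can improve its order.

For $k\ge3$, let $\lambda>1$ be the positive root of

$$\lambda^{k-1}=\lambda^{k-2}+\dots+\lambda+1 .$$

A *Markov triple* is a solution of $a^2+b^2+c^2=3abc$ in positive integers. Asymptotic statements refer to $N\to\infty$. Their constants, including those written $\gamma>0$ and $C<\infty$, may depend on $k$ and $p$.

> **Theorem 2.** Let $k\ge3$, and consider memoryless swarms on an IID input $p$.
>
> (a) If some letter has probability zero, then $\Delta^0_N(p)=\exp[-\Theta(\lambda^N)]$.
>
> (b) If $p$ is strictly positive, then $\Delta^0_N(p)\le\exp(-\gamma\lambda^{N/2})$ for large $N$. For Lebesgue-almost every $p$, $\Delta^0_N(p)=\exp[-\Theta(\lambda^{N/2})]$.
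>
> (c) For $k=3$, some finite memoryless swarm has zero loss if and only if $p=(a^2,b^2,c^2)/(3abc)$ for a Markov triple. Every other strictly positive $p$ has $\Delta^0_N(p)=\exp[-\Theta(\lambda^{N/2})]$, with $\lambda=(1+\sqrt5)/2$.

> **Theorem 3.** Let $k\ge3$. Every stationary input that omits a letter has $\Delta_N\le\exp(-\gamma\lambda^N)$ for $N\ge N_0$, where $\gamma$ and $N_0$ depend only on $k$. Only the first ratchet needs memory, in an amount that depends on the input and on $N$.

Theorems 1 and 3 can apply to the same binary process, written once on two-state cells and once on three-state cells. For a constant tape, the difference is already large in small swarms:

| $N$ | Loss with two-state cells, any memory | Loss with three-state cells, swarm of Sec. IV C |
|---|---|---|
| 4 | $\ge1.6\times10^{-2}$ | $\le3.4\times10^{-2}$ |
| 6 | $\ge1.0\times10^{-2}$ | $\le1.4\times10^{-4}$ |
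| 8 | $\ge8.2\times10^{-3}$ | $\le7.9\times10^{-11}$ |
| 10 | $\ge6.6\times10^{-3}$ | $\le3.7\times10^{-27}$ |

A binary swarm would need more than $10^{25}$ members to match the last entry.

## III. Thermodynamics of Swarms

### A. Dissipation

Let $\mathbf X_t$ collect the states of all ratchets just before each meets cell $t$, and let $Y_t$ be that cell's input symbol. Choose time horizons along which the averaged work tends to $W$ and the time-averaged law of $(\mathbf X_t,Y_t)$ converges.

Draw $(\mathbf X,Y^{(0)})$ from the limiting law and pass the symbol through the swarm. Ratchet $i$ maps $Z_i=(X_i,Y^{(i-1)})$ to $Z_i'=(X_i',Y^{(i)})$, with mean energy gain $W_i$. Then $W=\sum_iW_i$. Because of the time averaging, $\mathbf X'$ has the same law as $\mathbf X$.

For one ratchet, let $\pi$ and $\pi'=\pi M$ be the laws of $Z_i$ and $Z_i'$. Define the forward and reverse flows

$$P(z,z')=\pi(z)M(z,z'),\qquad Q(z,z')=\pi'(z')M(z',z).$$

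The ratchet's *dissipation* is their relative entropy. By detailed balance,

$$\sigma_i=D(P\Vert Q)=H[Z_i']-H[Z_i]-W_i. \tag{1}$$

The usual entropy accounting for ratchets (compare Refs. [4, 7]) gives

$$\Delta\ge\sum_{i=1}^N\sigma_i. \tag{2}$$

To verify this, let $R_i=(X'_1,\dots,X'_{i-1},X_{i+1},\dots,X_N)$. Since $R_i\to Z_i\to Z_i'$ is a Markov chain, data processing gives

$$W_i+\sigma_i\le H[R_i,Z_i']-H[R_i,Z_i].$$

The right sides telescope to $H[Y^{(N)}|\mathbf X']-H[Y^{(0)}|\mathbf X]$. The first term is at most $\ln k$. The second is at least $h_\mu$, because $H[Y_t|\mathbf X_t]\ge H[Y_t|Y_0,\dots,Y_{t-1}]\ge h_\mu$ and conditional entropy is concave and continuous in the joint law. This proves Eq. (2).

For a memoryless swarm on an IID input, let $p^{(i)}$ be the letter distribution after ratchet $i$, with $p^{(0)}=p$. Let $u$ be the uniform distribution. Summing Eq. (1) gives the exact expression

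$$\Delta=D(p^{(N)}\Vert u)+\sum_{i=1}^N\sigma_i. \tag{3}$$

### B. Thermalizers and exchanges

Our swarms are built mainly from two kinds of memoryless ratchet. A *thermalizer* has $M(y,y')=q(y')$ for a strictly positive distribution $q$. It turns any input $p$ into $q$ and dissipates $D(p\Vert q)$.

To specify an *exchange*, partition the alphabet into blocks and pair them by an involution $B\mapsto\bar B$, allowing $\bar B=B$. Given a strictly positive input $p$, set

$$M(y,y')=\frac{p(y')}{p(\bar B)}\qquad(y\in B,\ y'\in\bar B),$$

with all other entries zero. Detailed balance holds with $G(y)=p(y)/p(B)$. The output distribution is

$$(Tp)(y)=p(y)\,\frac{p(\bar B)}{p(B)}\qquad(y\in B). \tag{4}$$

Both $P(y,y')$ and $Q(y,y')$ equal $p(y)p(y')/p(\bar B)$, so the dissipation is zero. Paired blocks trade their total probabilities and keep their internal proportions. Hence $T$ is an involution.

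On two letters, an exchange can only permute the probabilities. On three, it can change the entropy.

### C. Compression

Let $k\ge3$. List a strictly positive distribution in decreasing order, $p_{[0]}\ge\dots\ge p_{[k-1]}=m$, and put

$$\xi_i=\ln\frac{p_{[0]}}{p_{[i]}}.$$

A *compression* $\mathcal C$ exchanges a rarest letter with the block of all other letters. The ordered output probabilities are $1-m$, followed by $p_{[i-1]}\,m/(1-m)$ for $1\le i\le k-1$. Therefore

$$\xi_i'=(L\xi)_i+2\ln\frac{1-m}{p_{[0]}},\qquad (L\xi)_i=\xi_{i-1}+\xi_{k-1}. \tag{5}$$

Here $L$ acts on the coordinates $1,\dots,k-1$, with $\xi_0=0$. The additive term lies in $(0,2\ln k]$. It is strictly positive because $k\ge3$.

The linear map $L$ is monotone. It satisfies $Lv=\lambda v$ for

$$v_i=\lambda^{-1}+\dots+\lambda^{-i}\in[\lambda^{-1},1].$$

Thus, for constants $\alpha,\beta\ge0$,

$$\begin{aligned}
\xi\ge\alpha v,\quad \xi'\ge L\xi\ &\Longrightarrow\ \xi'\ge\lambda\alpha v,\\
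\xi\le\alpha v,\quad \xi'\le L\xi+\beta\ &\Longrightarrow\ \xi'\le\lambda(\alpha+\beta)v.
\end{aligned} \tag{6}$$

One compression makes $\xi_1,\dots,\xi_{k-1}$ positive. After $n\ge1$ compressions they therefore all lie between $\gamma\lambda^n$ and $C\lambda^n$. Enlarging $C$, the distribution $q=\mathcal C^np$ satisfies

$$1-q_{\max}\le-\ln q_{\max}\le(k-1)e^{-\gamma\lambda^n},\qquad q_{\min}\ge e^{-C\lambda^n}. \tag{7}$$

So $n$ ratchets erase the tape to doubly exponential accuracy without dissipation. The same exchanges in reverse order restore its distribution, also without dissipation.

## IV. Approaching the Bound

### A. Binary tapes

One might hope that internal states could stand in for a third letter. Appendix A shows that they cannot.

> **Proposition 4.** For $k=2$, every finite ratchet in a swarm satisfies $W_i\le\sqrt{7\sigma_i}$.

This resembles the power–dissipation trade-off for continuous-time Markov processes [8]. Here, however, the source of the trade-off is the alphabet. For $k=3$, Sec. IV C exhibits positive work with zero dissipation.

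Proposition 4, Eq. (2), and the Cauchy–Schwarz inequality give $F-\Delta\le\sqrt{7N\Delta}$. If $\Delta\le F$, squaring yields $F^2\le(7N+2F)\Delta\le(7N+2)\Delta$. If $\Delta>F$, the same conclusion holds because $F<1$. This proves the lower bound in Theorem 1.

For the upper bound we follow Ref. [1]. Label the letters so that $p=(\sin^2\theta_0,\cos^2\theta_0)$ with $0\le\theta_0\le\pi/4$. Use $N$ thermalizers at equally spaced angles $\theta_i$, ending at $\theta_N=\pi/4$. Bounding relative entropy by the $\chi^2$ divergence,

$$\sigma_i\le\frac{(\sin^2\theta_i-\sin^2\theta_{i-1})^2}{\sin^2\theta_i\cos^2\theta_i}\le4(\theta_i-\theta_{i-1})^2 .$$

The last step uses that $\sin2\theta$ increases on $[0,\pi/4]$. Equation (3) gives $\Delta\le\pi^2/(4N)$, completing Theorem 1.

### B. Larger alphabets

Let $k\ge3$, and suppose first that the tape is constant, with letter $*$. Label $\mathcal C^nu$ so that $*$ is its most likely letter. Thermalize to $\mathcal C^nu$, then undo the $n$ compressions to reach $u$. Only the thermalizer dissipates, so these $n+1$ ratchets have

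$$\Delta=-\ln(\mathcal C^nu)_{\max}\le(k-1)e^{-\gamma\lambda^n}. \tag{8}$$

If instead $p(*)=0$, prepend one ratchet. It has $M(y,*)=1$ and $M(*,y)=p(y)$ for $y$ in the support of $p$, and it fixes any remaining letters. This ratchet is detailed balanced, dissipates nothing, and writes a constant tape. This gives the upper bound in Theorem 2(a).

If $p$ is strictly positive, compress it $n$ times, thermalize to $\mathcal C^nu$ labeled with the same most likely letter, and decompress to $u$. By Eq. (7), these $2n+1$ ratchets have

$$\Delta=D(\mathcal C^np\Vert\mathcal C^nu)\le(k-1)(1+C\lambda^n)e^{-\gamma\lambda^n}.$$

Adding an idle ratchet covers even $N$, which gives the upper bound in Theorem 2(b). This swarm begins by spending work to drive the tape away from equilibrium. It takes its one irreversible step where that step is nearly free.

To state the converse, let $\mathcal O_N$ be the finite set of distributions obtained from $u$ by $N$ maps of the form (4). Define

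$$d(p,q)=\max_y\left|\ln\frac{p(y)}{q(y)}\right|.$$

Appendix B proves the following for arbitrary memoryless ratchets.

> **Proposition 5.** Let $k\ge3$. If $p$ has a zero entry, then $\Delta_N^0(p)\ge e^{-C\lambda^N}$. If $p$ is strictly positive, then
> $$\Delta_N^0(p)\ge e^{-C\lambda^{N/2}}\min\{1,d(p,\mathcal O_N)\}^4 .$$

The first statement completes Theorem 2(a).

For part (b), note that $|\mathcal O_N|\le J^N$, where $J$ is the number of exchange maps on $k$ letters. Since $|p(y)-q(y)|\le d(p,q)$, the distributions within distance $e^{-N^2}$ of $\mathcal O_N$ have total volume $O(J^Ne^{-N^2})$. By the Borel–Cantelli lemma, almost every $p$ has $d(p,\mathcal O_N)\ge e^{-N^2}$ for all large $N$. As $N^2=o(\lambda^{N/2})$, this completes Theorem 2(b).

### C. Lossless ternary swarms

Every $p\in\mathcal O_N$ can be returned to $u$ by $N$ exchanges. Together with Proposition 5, this shows that $\Delta_N^0(p)=0$ if and only if $p\in\mathcal O_N$, and that the infimum is then attained.

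For $k=3$, an exchange is the identity, a transposition, or, up to relabeling,

$$(p_1:p_2:p_3)\longmapsto\left(p_1:p_2:\frac{(p_1+p_2)^2}{p_3}\right).$$

If $p\propto(a^2,b^2,c^2)$ for a Markov triple, this replaces $c$ by

$$\frac{a^2+b^2}{c}=3ab-c .$$

That is the Vieta involution of the Markov equation. Markov's theorem states that the triples generated from $(1,1,1)$ by this involution and permutations are exactly the positive integer solutions [9]. Hence $\mathcal O=\bigcup_N\mathcal O_N$ is the set described in Theorem 2(c). For example, two ratchets extract all the free energy along

$$\tfrac1{30}(1,4,25)\longrightarrow\tfrac16(1,4,1)\longrightarrow\tfrac13(1,1,1).$$

If $a\le b\le c$, the smallest probability is $a/(3bc)\le1/(3c)$. So $\mathcal O$ has no accumulation point in the open simplex, and every strictly positive $p\notin\mathcal O$ has $d(p,\mathcal O)>0$. Proposition 5 and the upper bound in part (b) now complete Theorem 2(c).

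Successive compressions of $u$ follow the triples

$$(1,1,1),\ (1,1,2),\ (1,2,5),\ (2,5,29),\ (5,29,433),\ (29,433,37666),\ \dots$$

With the $N$th triple, Eq. (8) reads $\Delta=\ln[1+(a^2+b^2)/c^2]$. This gives the table in Sec. II. For $k=3$, Eq. (5) is a form of the approximate additivity of logarithms of Markov numbers used by Zagier [10].

### D. Correlated inputs

Suppose a stationary input never uses the letter $*$. One ratchet can then erase it at nearly its Landauer cost. The construction uses retrodiction, whose role in thermodynamically efficient pattern generation was identified in Ref. [11].

Let the ratchet's states be the words of length $\ell$ over $\mathcal Y\setminus\{*\}$. A state followed by an input letter other than $*$ forms a word of length $\ell+1$. Write this word as $aw$, where $a$ is its oldest letter. For a strictly positive conditional distribution $R(a|w)$, set

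$$M\big(aw,(w,*)\big)=1,\qquad M\big((w,*),aw\big)=R(a|w).$$

Detailed balance holds with $G(aw)=R(a|w)$ and $G(w,*)=1$.

The output is constant, and after $\ell$ steps the state holds the last $\ell$ inputs. The ratchet's work is therefore

$$W_1=\mathbb E\ln R(Y_0|Y_1,\dots,Y_\ell).$$

Letting $R$ approach the true conditional distribution gives $W_1\to-H[Y_0|Y_1,\dots,Y_\ell]$. By stationarity this tends to $-h_\mu$ as $\ell\to\infty$.

Now append the constant-tape swarm of Eq. (8), with $n=N-2$. The total loss can be made arbitrarily close to the loss in Eq. (8), which does not depend on the input. This proves Theorem 3.

## Conclusion

The requisite size of a swarm is governed by its alphabet. On two letters, any work comes with dissipation at least quadratic in that work, and memory cannot remove the resulting $1/N$ law. A third letter permits finite changes of entropy with no dissipation, and these compound at a Fibonacci rate. For IID inputs, the resulting swarms reach loss $\delta$ with $O(\ln\ln(1/\delta))$ members. By Eq. (7), their energy gaps are only $O(\ln(1/\delta))$.

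The gain relies on the model's admitting every detailed-balanced transition matrix. Nontrivial exchanges have a negative eigenvalue, as do the optimal single ratchets of Ref. [5] and the $\beta$-swaps of thermal resource theories [12]. Such matrices cannot be realized by continuous-time relaxation on the same states, a restriction examined for ratchets in Ref. [13].

For relaxation with fixed, detailed-balanced rates, Shiraishi and Saito proved that the dissipation is at least the relative entropy of the initial distribution with respect to the final one [14]. With Eq. (3) and Pinsker's inequality, this gives $\Delta\ge\Vert p-u\Vert_1^2/(2N+2)$ for memoryless swarms of that kind, on any alphabet. Limits expressed in the number of bath particles [15] concern a different resource, since our heat bath is unlimited.

Two questions remain open for $k\ge3$. Our converse covers only memoryless swarms, so memory might allow still faster convergence. We also have not determined the rate for correlated inputs that use every letter.

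## Appendix A: Work Requires Dissipation on a Binary Tape

We prove Proposition 4, dropping the ratchet index. Put

$$f=\pi/G,\qquad f'=\pi'/G,\qquad j=\pi-\pi',\qquad \kappa(z,z')=G(z)M(z,z').$$

Detailed balance says that $\kappa$ is symmetric. It also gives

$$f'(z)=\sum_{z'}M(z,z')f(z'),\qquad j(z)=\sum_{z'}\kappa(z,z')\,[f(z)-f(z')].$$

Throughout, a term whose prefactor vanishes is taken to be zero.

**The role of two letters.** The work is $W=\sum_zj(z)\ln G(z)$. Since $X$ and $X'$ have the same law, $j(x,0)=-j(x,1)$ for every $x$. Hence $\sum_zj(z)\ln|j(z)|=0$, and

$$W=-\sum_zj(z)\ln|f(z)-f'(z)|. \tag{A1}$$

**Regularization.** Fix $0<\tau\le1$ and, for $a,b\ge0$, define

$$\omega(a,b)=\max\{|a-b|,\ \tau a,\ \tau b\}.$$

This function is symmetric and 1-Lipschitz in $b$. With $\psi(z)=\omega(f(z),f'(z))$, Eq. (A1) becomes

$$W=\sum_zj\ln\frac{\psi}{|f-f'|}-\sum_zj\ln\psi .$$

In the first sum, terms with $j<0$ are nonpositive. If $j>0$, then $\psi=\max\{f-f',\tau f\}$, and the inequality $s\ln(t/s)\le t/e$ bounds the term by $\tau\pi(z)/e$. The first sum is thus at most $\tau/e$.

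For the second sum, abbreviate $a=f(z)$, $b=f(z')$, and $b'=f'(z)$. Antisymmetry under $z\leftrightarrow z'$ gives $\sum_{z,z'}\kappa\,(a-b)\ln\omega(a,b)=0$. Therefore

$$W\le\frac\tau e+\sum_{z,z'}\kappa\,(a-b)\ln\frac{\omega(a,b)}{\omega(a,b')}. \tag{A2}$$

If $\kappa>0$ and $b'=0$, then $b=0$ and the term vanishes. We may therefore assume $b'>0$.

**A pointwise estimate.** We claim that

$$(a-b)\ln\frac{\omega(a,b)}{\omega(a,b')}\le|b-b'|+\frac1\tau\left(b\ln\frac b{b'}-b+b'\right). \tag{A3}$$

Put $s=\omega(a,b)$, $s'=\omega(a,b')$, and $\rho=|b-b'|$. Then $|s-s'|\le\rho$ and $s'\ge\tau b'$. Since $|a-b|\le s$, the left side of Eq. (A3) is at most $s|\ln(s/s')|$. If $s\le s'$, this is at most $s'-s\le\rho$, which suffices.

For $s>s'$, let $g(t)=(1+t)\ln(1+t)-t$. Both $g(t)$ and $g(t)/t$ increase for $t>0$, whereas

$$\frac{g(t)}{t^2}=\int_0^1\frac{1-r}{1+rt}\,dr$$

decreases on $[-1,\infty)$. Consequently,

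$$\begin{aligned}
s\ln\frac s{s'}&=(s-s')+s'g\!\left(\frac{s-s'}{s'}\right)\\
&\le\rho+\tau b'g\!\left(\frac{\rho}{\tau b'}\right)\\
&\le\rho+\frac{b'}{\tau}\,g\!\left(\frac{b-b'}{b'}\right).
\end{aligned}$$

The last expression is the right side of Eq. (A3).

**Summation.** We have $\kappa b=P(z',z)$ and $\kappa b'=Q(z',z)$. Equations (A2) and (A3), with Pinsker's inequality, give

$$W\le\frac\tau e+\Vert P-Q\Vert_1+\frac\sigma\tau\le\frac\tau e+\sqrt{2\sigma}+\frac\sigma\tau .$$

If $0<\sigma\le1/e$, choose $\tau=\sqrt{e\sigma}$ to obtain

$$W\le\left(\sqrt2+\frac2{\sqrt e}\right)\sqrt\sigma\le\sqrt{7\sigma}.$$

If $\sigma=0$, let $\tau\to0$. If $\sigma>1/e$, Eq. (1) gives $W\le H[Y'|X']-H[Y|X]\le\ln2<\sqrt{7\sigma}$. ∎

## Appendix B: Limits on Memoryless Swarms

We prove Proposition 5. Call two distributions $p$ and $q$ *$\epsilon$-linked* if some stochastic matrix $M$ satisfies

$$|p(y)M(y,y')-q(y')M(y',y)|\le\epsilon\qquad\text{for all }y,y'. \tag{B1}$$

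This relation is symmetric in $p$ and $q$.

Suppose a memoryless swarm has $\Delta\le\epsilon^2$, where $\epsilon>0$. By Eq. (3) and Pinsker's inequality, consecutive distributions $p^{(i-1)}$ and $p^{(i)}$ are $\epsilon$-linked. Moreover, every entry of $p^{(N)}$ is within $\epsilon$ of $1/k$.

The first lemma shows that no link shrinks probabilities much faster than a compression does.

> **Lemma 6.** Let $p$ and $q$ be $\epsilon$-linked, with $m=\min_yp(y)>0$ and $\epsilon\le m^2/(4k)$. Then
> $$q_{[i]}\ge\frac{p_{[i-1]}\,m}{4k}\qquad(1\le i\le k-1).$$

*Proof.* For each letter $y$, choose $\hat y$ with $M(y,\hat y)\ge1/k$. By Eq. (B1),

$$q(\hat y)M(\hat y,y)\ge\frac{p(y)}{2k}.$$

Both factors on the left are at most one, so each is at least $p(y)/(2k)$. A second use of Eq. (B1) gives

$$q(y)\ge q(y)M(y,\hat y)\ge p(\hat y)M(\hat y,y)-\epsilon\ge\frac{p(y)p(\hat y)}{4k}.$$

Let $S$ consist of the $i$ most likely letters under $p$, and let $t=p_{[i-1]}m/(4k)$. Every $y\in S$ has $q(y)\ge t$. Now take any $y\notin S$. If $\hat y\in S$, then $q(y)\ge t$. If $\hat y\notin S$, then $q(\hat y)\ge m/(2k)\ge t$. In either case, at least $i+1$ letters have probability $t$ or more under $q$. ∎

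In the coordinates of Sec. III C, Lemma 6 implies $\xi'\le L\xi+\ln(4k^3)$. Induction with Eq. (6) then gives the following.

> **Corollary 7.** For each $\mu>0$ there is a constant $C=C(k,\mu)$ with this property. Put $m_n=e^{-C\lambda^n}$ and suppose $\epsilon\le m_n^2/(4k)$. If all entries of $p$ are at least $\mu$, then every distribution within $n$ successive $\epsilon$-links of $p$ has all entries at least $m_n$.

Indeed, at each step $l<n$ the smallest entry is at least $m_l\ge m_n$, so Lemma 6 continues to apply.

**Inputs with a zero.** Take $\mu=1/(2k)$ and $\epsilon=m_N^2/(4k)$. If $\Delta\le\epsilon^2$, all entries of $p^{(N)}$ are at least $\mu$. Corollary 7, applied backward along the swarm, would make the input strictly positive. Hence $\Delta>m_N^4/(16k^2)$, which proves the first part of Proposition 5.

The second lemma shows that, away from the boundary of the simplex, every link is close to an exchange. Implied constants in the rest of this appendix depend only on $k$.

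> **Lemma 8.** Let $p$ and $q$ be $\epsilon$-linked, with all entries at least $m>0$ and with $0<\epsilon\le k^{-2}$. Then some exchange map $T$ satisfies $d(q,Tp)=O(\sqrt\epsilon/m^2)$.

*Proof.* Put $\eta=\sqrt\epsilon$ and $r(y)=\ln[q(y)/p(y)]$. Join $y$ and $y'$ by an edge when $\max\{M(y,y'),M(y',y)\}\ge\eta$, allowing loops. Every letter meets an edge, since $\eta\le1/k$. Consider the identity

$$\begin{aligned}
[q(y)q(y')-p(y)p(y')]\,M(y',y)={}&q(y)\,[q(y')M(y',y)-p(y)M(y,y')]\\
&+p(y)\,[q(y)M(y,y')-p(y')M(y',y)].
\end{aligned}$$

Its right side has absolute value at most $2\epsilon$, and the same holds with $y$ and $y'$ interchanged. On every edge, therefore, $|q(y)q(y')-p(y)p(y')|\le2\eta$. It follows that

$$|r(y)+r(y')|\le2\eta/m^2. \tag{B2}$$

In a component that is not bipartite, each letter lies on an odd closed walk of length less than $2k$. An alternating sum along this walk, bounded by Eq. (B2), gives $r(y)=O(\eta/m^2)$. Make this component a self-paired block, on which $T$ acts as the identity.

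In a bipartite component, pair the two classes $B$ and $\bar B$. By Eq. (B2), $r$ varies by $O(\eta/m^2)$ on $B$. Hence

$$r(y)=\ln\frac{q(B)}{p(B)}+O(\eta/m^2)\qquad(y\in B).$$

From any letter of either class, $M$ sends probability at least $1-k\eta$ into the other class. Using Eq. (B1),

$$\begin{aligned}
q(B)&=\sum_{y\in B,\,y'\in\bar B}q(y)M(y,y')+O(\eta)\\
&=\sum_{y\in B,\,y'\in\bar B}p(y')M(y',y)+O(\eta)=p(\bar B)+O(\eta).
\end{aligned}$$

Both $q(B)$ and $p(\bar B)$ are at least $m$, so $r(y)=\ln[p(\bar B)/p(B)]+O(\eta/m^2)$. The same argument applies to $\bar B$. Comparison with Eq. (4) finishes the proof. ∎

**Strictly positive inputs.** Apply Corollary 7 with $\mu=\min\{1/(2k),\min_yp(y)\}$, and put $m=m_{\lceil N/2\rceil}$. Suppose $\Delta\le\epsilon^2$ with $0<\epsilon\le m^2/(4k)$.

Every $p^{(i)}$ lies within $\lceil N/2\rceil$ links of one end of the swarm, so all its entries are at least $m$. Lemma 8 provides exchange maps $T_i$ with

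$$d(p^{(i-1)},T_ip^{(i)})=O(\sqrt\epsilon/m^2).$$

By Eq. (4), every exchange map is 3-Lipschitz for $d$. Since $d(p^{(N)},u)=O(\epsilon)$, we obtain

$$d(p,\mathcal O_N)\le d(p,T_1\cdots T_Nu)\le C'\,3^N\sqrt\epsilon/m^2$$

for a constant $C'=C'(k)$. Every memoryless swarm therefore satisfies

$$\Delta\ge\min\left\{\frac{m^4}{16k^2},\ \left(\frac{m^2\,d(p,\mathcal O_N)}{C'\,3^N}\right)^4\right\}.$$

Both $\ln(1/m)$ and $N$ are at most a constant multiple of $\lambda^{N/2}$, with the constant depending on $k$ and $p$. This completes the proof of Proposition 5. ∎
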